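# Entry, Secession and Partition in an Energy Sharing Game: Sharp Heterogeneity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the energy sharing game with generalized demand bidding, no single prosumer gains by leaving the market. This paper asks whether a group can gain by opening its own market, and whether more competition always lowers the social cost. We assume quadratic disutilities, no capacity or network limits, and one price sensitivity common to all markets. The answers depend on the ratio $\kappa$ between the upper and lower bounds on the quadratic coefficients. If $\kappa\le 3+2\sqrt2$, admitting prosumers or merging markets never raises the equilibrium social cost. An explicit division of the equilibrium saving, by lump-sum transfers, then gives every group at least what it would save alone. For every larger $\kappa$, both properties fail in some market. Entry and merging can destroy at most one ninth of the saving, and this bound is tight when $\kappa$ is unrestricted. Equal partitions of multi-resource prosumers have a different sharp threshold: they are guaranteed not to raise the social cost exactly when $\kappa\le 29+2\sqrt{210}$.

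## Nomenclature

### A. Indices and Sets

- $\mathcal N$: set of $N$ prosumers, indexed by $i,j,l$.
- $S$: a group of prosumers running its own market.

### B. Parameters

- $c_i,d_i,D_i$: disutility coefficients and required load reduction.
- $m_i$: marginal disutility without sharing.
- $\underline c,\overline c,\kappa$: bounds on the quadratic coefficients, and $\kappa=\overline c/\underline c$.
- $a,t_S$: price sensitivity, and price impact in market $S$.
- $\Lambda(\kappa)$: the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.
- $I,K,Z$: numbers of multi-resource prosumers, of resources per prosumer, and of successors per prosumer.

### C. Variables

- $b_i,q_i,\lambda$: bid, purchase and clearing price.
- $U_i,W(S)$: equilibrium saving of prosumer $i$ and of market $S$.

## I. Introduction

A sharing platform is useful only if prosumers stay on it. Chen, Mei, Zhou, Low, Wei and Liu [1] proposed a mechanism in which each prosumer bids one number and the clearing price determines who buys and who sells. They proved that every prosumer does at least as well at the Nash equilibrium (NE) as it would alone.

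The mechanism is so simple, however, that any group can copy it. The outside option therefore includes a smaller market with chosen partners. Such a market has fewer trading opportunities and more market power, which suggests that it must save less. We show that this is false in general and determine how much cost heterogeneity it takes to make it false. Related work falls into three groups.

**Efficiency of demand bidding.** The equilibrium approaches the social optimum as the market grows [1], also under network constraints [2] and capacity limits [3]. These limits do not compare two given finite markets. For a fixed set of resources, [1, Prop. 8] shows that a cost-reducing *equal partition* exists when all quadratic coefficients coincide, and unequal coefficients are tested numerically. The result [2, Prop. 7] allows unequal coefficients, for the particular partition that divides each prosumer's equilibrium trade evenly.

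**Cooperative sharing.** When every coalition optimizes centrally, concave exchange markets have a nonempty core [4]. Cores of centrally optimized energy coalitions are studied in [5], [6]. Our coalitions keep bidding strategically. Their value is an equilibrium outcome, so the argument of [4] does not apply.

**Harmful competition.** Helping a high-cost Cournot firm can reduce welfare [7]. With heterogeneous risk preferences, separate exchanges can outperform a centralized one [8], and centralized markets are prone to fragmentation [9]. Worst-case bounds for a multimarket Cournot paradox appear in [10]. Thus it is known that competition can do harm. To our knowledge, exact heterogeneity thresholds that exclude such harm have not been given.

This paper makes three contributions, all for the unconstrained quadratic model of [1] with a common price sensitivity.

1) **A threshold for entry and secession.** Entry is always harmless, merging is always harmless, and the core is always nonempty, each exactly when $\kappa\le3+2\sqrt2\approx5.83$. We give a core allocation in closed form. It comes from a formula that expresses the equilibrium saving as a minimum over personal prices.

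2) **A tight bound above the threshold.** For any coefficients, entry and merging preserve at least $8/9$ of the saving. We also determine how large a group must be to gain from secession when no transfers are used.

3) **A threshold for equal partitions.** All equal partitions in the sense of [1] are harmless exactly when $\kappa\le29+2\sqrt{210}\approx57.98$. We also find the threshold for each even number of prosumers and each splitting factor.

Section II sets up the model. Section III treats entry and secession, and Section IV treats partitions. Section V discusses extensions, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Game Model of Energy Sharing

### A. Prosumers and Bidding

Prosumer $i$ must deliver a load reduction $D_i$. Adjusting its output by $p$ costs $f_i(p)=c_ip^2+d_ip$, where $0<\underline c\le c_i\le\overline c$. Buying $q$ reduces this disutility by
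$$u_i(q):=f_i(D_i)-f_i(D_i-q)=m_iq-c_iq^2,\qquad m_i:=2c_iD_i+d_i .$$
A negative $q$ is a sale, and $u_i'(q)$ is the marginal disutility after trading.

In a market $S$ with $|S|\ge2$, prosumer $i$ bids $b_i\in\mathbb R$, receives $q_i=a\lambda+b_i$ and pays $\lambda q_i$. The price $\lambda$ solves $\sum_Sq_i=0$. The sensitivity $a<0$ is the same in every market. Define the *price impact*
$$t_S:=\frac1{(|S|-1)|a|}.$$
Given the other bids, prosumer $i$ can choose any $q_i$ and faces the price $t_S(q_i+\sum_{j\ne i}b_j)$. Its problem is strictly concave, so the NE is characterized by
$$u_i'(q_i^S)=\lambda_S+t_Sq_i^S\quad(i\in S),\qquad \sum_{i\in S}q_i^S=0. \tag{1}$$
This is the unique NE of [1, Prop. 1]. Explicitly, $q_i^S=(m_i-\lambda_S)/(2c_i+t_S)$, and $\lambda_S$ is the mean of the $m_i$ with weights $1/(2c_i+t_S)$.

### B. The Saving of a Group

By (1), market $S$ saves
$$W(S):=\sum_{i\in S}u_i(q_i^S)=\sum_{i\in S}(c_i+t_S)(q_i^S)^2. \tag{2}$$
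Put $W(S)=0$ if $|S|\le1$. When only $S$ shares, the social cost is $\sum_{\mathcal N}f_i(D_i)-W(S)$.

For the whole market, with $N\ge2$, we write $q_i,\lambda,t$. The saving of prosumer $i$ after payment is
$$U_i:=u_i(q_i)-\lambda q_i=(c_i+t)q_i^2\ge0.$$

**Definition 1.** (Core) A vector $x\in\mathbb R^{\mathcal N}$ is in the core if $\sum_{\mathcal N}x_i=W(\mathcal N)$ and $\sum_Sx_i\ge W(S)$ for all $S\subseteq\mathcal N$.

Adding a constant to all $m_i$ leaves savings unchanged, and multiplying them by $\beta$ multiplies savings by $\beta^2$. We therefore specify examples through $(c,m)$. After such a change, each can be realized with $D_i=0$ and all $d_i$ in any prescribed nondegenerate interval.

## III. Impacts of Entry and Secession

### A. A Minimum Formula for the Saving

The NE solves a convex program [1], but $W(S)$ is not the optimal value of that program. We first find a program whose value it is.

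For personal prices $\pi$, let $\bar\pi_S$ be their arithmetic mean over $S$, and let
$$v_i(\pi_i):=\max_z\{u_i(z)-\pi_iz\}=\frac{(m_i-\pi_i)^2}{4c_i}.$$
With $n=|S|\ge1$, define
$$F_S(\pi):=\sum_{i\in S}v_i(\pi_i)+|a|(n-1)\sum_{i\in S}(\pi_i-\bar\pi_S)^2+a^2(n-1)^2\sum_{i\in S}c_i(\pi_i-\bar\pi_S)^2. \tag{3}$$

For $n\ge2$, imagine running the mechanism again with $D_i$ replaced by $D_i-q_i^S$. Its purchases $r_i^S$ and price $\lambda'_S$ are the unique solution of
$$u_i'(q_i^S+r_i^S)=\lambda_S'+t_Sr_i^S,\qquad\sum_{i\in S}r_i^S=0. \tag{4}$$
This second clearing is only a computational device.

**Proposition 1.** For every nonempty $S$,
$$W(S)=\min_{\pi\in\mathbb R^S}F_S(\pi).$$
If $|S|\ge2$, the unique minimizer is $\pi_i=\lambda_S'+t_Sr_i^S$. For given $c$ and $a$, every vector in $\mathbb R^S$ is the minimizer for some $m$.

Appendix A contains the proof. Formula (3) lets one price vector bound the savings of all groups at once.

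### B. The Threshold

**Proposition 2.** Fix $a<0$ and $0<\underline c\le\overline c$.

1) Suppose $\kappa\le3+2\sqrt2$, and write $r=r^{\mathcal N}$. Then
$$x_i=c_i(q_i+r_i)^2+\Big(t+\frac{c_i}3\Big)r_i^2+\frac2{3N}\sum_{j\in\mathcal N}c_jr_j(r_j-r_i) \tag{5}$$
is in the core. Moreover, $W(S\cup S')\ge W(S)+W(S')$ for all disjoint $S,S'$. In particular, entry never raises the social cost.

2) Suppose $\kappa>3+2\sqrt2$. For every sufficiently large $N$, there is a market with all $c_i\in\{\underline c,\overline c\}$ and a prosumer $e$ such that
$$W(\mathcal N)<W(\mathcal N\setminus\{e\}).$$
The core of this market is empty.

The proof is in Appendix B. An entrant has two effects on the incumbents. It lowers the price impact, which helps. It also moves the price, which can make a cheap seller that already withholds energy withhold more. Below the threshold, the first effect and the entrant's own saving always cover the second. Proposition 2 shows that the same condition also rules out profitable secession by any group, once transfers are allowed.

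**Remark 1:** The transfers $x_i-U_i$ sum to zero and are treated as lump sums. They depend on the true cost data. We do not claim that prosumers would report these data truthfully.

### C. Stability without Transfers

For $|S|\ge2$, define the relative size $\theta_S:=t/t_S=(|S|-1)/(N-1)$.

**Proposition 3.** If $\theta_S\le2\sqrt\kappa/(\kappa+1)$, then $\sum_SU_i\ge W(S)$. Conversely, suppose $|S|$ is even, $|S|<N$ and $\theta_S>2\sqrt\kappa/(\kappa+1)$. Then for every sufficiently large $|a|$, there is a market with coefficients in $[\underline c,\overline c]$ in which $\sum_SU_i<W(S)$.

See Appendix C. With identical coefficients, the uniform price alone yields a core allocation. For each $\kappa>1$, some markets need transfers, but only to retain large groups.

### D. The Largest Possible Harm

Let $\varepsilon(\theta):=\theta^2/(4-\theta)^2$, which increases from $0$ to $1/9$ on $[0,1]$.

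**Proposition 4.** For any positive coefficients and $|S|\ge2$,
$$W(\mathcal N)\ge\sum_{i\in S}U_i\ge\big(1-\varepsilon(\theta_S)\big)W(S). \tag{6}$$
Hence any entry or merger of disjoint markets preserves at least $8/9$ of the total saving. For every $a<0$ and $\theta\in(0,1)$, there is a sequence of markets, with $\kappa$ unbounded, in which
$$\theta_S\to\theta,\qquad W(\mathcal N)/W(S)\to1-\varepsilon(\theta).$$
In particular, $8/9$ cannot be improved.

This is proved in Appendix D. The bound does not accumulate over successive entries, because (6) compares the first and last markets directly.

## IV. Impacts of Equal Partition

Now let $I\ge2$ prosumers own $K$ resources each, with quadratic coefficients $c_i^k\in[\underline c,\overline c]$. A prosumer runs its resources at equal marginal disutility. It therefore behaves as one quadratic resource with coefficient $c_i=(\sum_k1/c_i^k)^{-1}$, and (1) applies. Let $q_i$ and $W$ be the equilibrium purchases and saving.

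We restate the conditions of [1, Sec. IV].

**Definition 2.** (Equal Partition) Let $Z\ge2$ divide $K$. Each prosumer $i$ is replaced by successors $(i,1),\dots,(i,Z)$ with $K/Z$ of its resources each. Their obligations $D_{ij}$ sum to $D_i$. If $p_{ij}$ is the output of the resources of $(i,j)$ at the old NE, no two of the numbers $D_{ij}-p_{ij}$ with the same $i$ have opposite signs.

Equivalently,
$$D_{ij}-p_{ij}=s_{ij}q_i,\qquad s_{ij}\ge0,\qquad\sum_js_{ij}=1.$$
The partition studied in [2] is the case $s_{ij}=1/Z$. Define
$$R:=\Big(\frac{ZI-1}{I-1}\Big)^2,\qquad \Lambda_{I,Z}:=\frac{Z^2R-1}{Z-1}.$$

**Proposition 5.** Fix $I,K,Z$ and $\underline c,\overline c$ as above.

1) If $\Lambda(\kappa)\le\Lambda_{I,Z}$, then for every $a<0$, no equal partition raises the equilibrium social cost.

2) If $I$ is even and $\Lambda(\kappa)>\Lambda_{I,Z}$, then for every sufficiently large $|a|$, some equal partition of some market raises it strictly.

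3) For any $\kappa$ and $a$, the increase is at most $W/(4Z-1)^2$.

Consequently, equal partitions are harmless for all $I,K,Z,a$ and all admissible data if and only if $\kappa\le29+2\sqrt{210}$.

Appendix E gives the proof. The experiments in [1, Sec. VI-D] use $\kappa=10$. The monotonicity observed there for equal partitions therefore holds for every draw of the data. The same range of coefficients admits harmful entry, by Proposition 2.

## V. Possible Extensions

1) **Nonquadratic disutilities.** Condition (1) characterizes the NE for differentiable convex $f_i$. With $W(S)=\sum_Su_i(q_i^S)$, the entry threshold carries over.

**Proposition 6.** Suppose every $f_i\in C^2(\mathbb R)$ satisfies $2\underline c\le f_i''\le2\overline c$, and $\kappa\le3+2\sqrt2$. Then $W(S\cup\{e\})\ge W(S)$ for all $S$ and $e\notin S$.

The proof is in Appendix F. Proposition 1 uses the quadratic form, so we leave the core threshold for this class open.

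2) **Other outside options.** We have kept $a$ fixed. A seceding group that could choose its own sensitivity would define a different cooperative game. Capacity and network limits are also outside our results.

## VI. Illustrative Examples

### A. A Core Allocation

Take $a=-1/2$, $c=(1/2,1,2)$ and $m=(27,24,1)$. Then $t=1$, $\lambda=21$, $q=(3,1,-4)$, $r=(1,0,-1)$ and $W(\mathcal N)=63.5$. Formula (5) gives $x=(181/18,\ 14/9,\ 467/9)$.

| Group | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|
| Saving in its own market | 1.01 | 54.25 | 37.03 |
| Amount received under (5) | 11.61 | 61.94 | 53.44 |

### B. Harmful Entry

Take $a=-0.001$, one prosumer with $(c,m)=(1,0)$, and 100 prosumers with $(c,m)=(995,3200)$. Then admit 25 prosumers with $(c,m)=(1,680.6)$. Both equilibria can be checked in (1) and (2).

| | Before entry | After entry |
|---|---|---|
| Price impact | 10 | 8 |
| Price | 1200 | 702.5 |
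| Sale by the first prosumer | 100 | 70.25 |
| Purchase by each of the 100 | 1 | 1.25 |
| Sale by each entrant | – | 2.19 |
| Total saving | 210,500 | 202,213.4 |

The price impact falls and the traded volume rises by a quarter. Yet the saving falls by 3.9%, because the entrants displace cheaper energy. Proposition 4 caps the loss at 6.25% here.

### C. Partition Thresholds

The table lists the solution $\kappa\ge1$ of $\Lambda(\kappa)=\Lambda_{I,Z}$, rounded to one decimal.

| | $I=2$ | $I=4$ | $I=10$ | $I\to\infty$ |
|---|---|---|---|---|
| $Z=2$ | 138.0 | 81.1 | 65.3 | 58.0 |
| $Z=3$ | 446.0 | 238.0 | 182.9 | 158.0 |

## VII. Conclusion

In the unconstrained quadratic sharing game with a common price sensitivity, the spread of the cost coefficients decides whether competition is guaranteed to help. Up to $\kappa=3+2\sqrt2$, one common market saves at least as much as any division into smaller markets, and transfers can deter every secession. Above this value, excluding one prosumer can lower the social cost, although entry never destroys more than one ninth of the saving. Equal partitions remain harmless up to $\kappa=29+2\sqrt{210}$. Computing stable transfers without access to private costs remains open.

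## Appendix A: Proof of Proposition 1

If $S=\{i\}$, then $F_S=v_i$, whose minimum $0$ is attained at $\pi_i=m_i$.

Let $|S|\ge2$, and drop the label $S$ from $q^S,\lambda_S,t_S,\bar\pi_S$. Given $\pi$, put $r_i=(\pi_i-\bar\pi)/t$. Then $\sum r_i=0$ and
$$F_S(\pi)=\sum v_i(\pi_i)+\sum(t+c_i)r_i^2 .$$
Completing the square gives, for every $z$,
$$v_i(\pi_i)=u_i(z)-\pi_iz+\frac{(u_i'(z)-\pi_i)^2}{4c_i}.$$
Take $z=q_i+r_i$. By (1), $u_i(z)=u_i(q_i)+(\lambda+tq_i)r_i-c_ir_i^2$. Also $\pi_iz=(\bar\pi+tr_i)(q_i+r_i)$. Summing and using $\sum q_i=\sum r_i=0$, we obtain
$$F_S(\pi)=W(S)+\sum_{i\in S}\frac{\big(u_i'(q_i+r_i)-\pi_i\big)^2}{4c_i}.$$
The last sum vanishes exactly when $(r,\bar\pi)$ solves (4). This proves the formula and identifies the minimizer.

Finally, given $\pi$ and the associated $r$, define
$$y_i=\pi_i+2c_ir_i,\qquad q_i=(y_i-\bar y)/t,\qquad m_i=y_i+2c_iq_i,$$
where $\bar y$ is the arithmetic mean of $y$. Then $u_i'(q_i)=\bar y+tq_i$, so $q$ is the NE. Also $u_i'(q_i+r_i)=\pi_i$, so $\pi$ is the minimizer. ∎

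## Appendix B: Proof of Proposition 2

We use a form of the Shisha–Mond inequality [11].

**Lemma 1.** Let $w_i\ge0$, $0<\underline k\le k_i\le\overline k$ and $\sum w_iz_i=0$. Then
$$\Big(\sum w_ik_iz_i\Big)^2\le\big(\sqrt{\overline k}-\sqrt{\underline k}\big)^2\Big(\sum w_i\Big)\sum w_ik_iz_i^2 .$$

*Proof.* Put $h=\sqrt{\underline k\,\overline k}$. Then $\sum w_ik_iz_i=\sum w_i(k_i-h)z_i$. The function $(k-h)^2/k$ is convex and equals $(\sqrt{\overline k}-\sqrt{\underline k})^2$ at both endpoints of $[\underline k,\overline k]$. Apply the Cauchy–Schwarz inequality. ∎

**Part 1.** Let $\pi$ minimize $F_{\mathcal N}$, so that
$$\pi_i-\bar\pi_{\mathcal N}=tr_i,\qquad v_i(\pi_i)=c_i(q_i+r_i)^2.$$
Define the symmetric array
$$T_{ijl}=\tfrac13\big[c_i(\pi_i-\pi_j)(\pi_i-\pi_l)+c_j(\pi_j-\pi_i)(\pi_j-\pi_l)+c_l(\pi_l-\pi_i)(\pi_l-\pi_j)\big],$$
and let $T(A,B,C)$ be its sum over $A\times B\times C$. Then
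$$T(S,S,S)=|S|^2\sum_{i\in S}c_i(\pi_i-\bar\pi_S)^2. \tag{B.1}$$

Take a nonempty set $A$ and any $l\in\mathcal N$. Writing $z_i=\pi_i-\bar\pi_A$, we have
$$3T(A,A,\{l\})=c_l|A|^2z_l^2-2|A|z_l\sum_{i\in A}c_iz_i+2|A|\sum_{i\in A}c_iz_i^2 . \tag{B.2}$$
The first two terms sum to at least $-(\sum_Ac_iz_i)^2/c_l$. Lemma 1 and $c_l\ge\underline c$ therefore give
$$3T(A,A,\{l\})\ge|A|\big[2-(\sqrt\kappa-1)^2\big]\sum_{i\in A}c_iz_i^2\ge0,$$
because $\kappa\le(1+\sqrt2)^2$. Hence $T(A,A,B)\ge0$ for all sets $A,B$. With $B=\mathcal N\setminus S$, symmetry yields
$$T(\mathcal N,\mathcal N,S)-T(S,S,S)=2T(S,S,B)+T(B,B,S)\ge0. \tag{B.3}$$
The shares $T(\mathcal N,\mathcal N,\{i\})$ are those that the Aumann–Shapley diagonal formula [12] assigns to this cubic form.

Now let $n=|S|\ge1$. The mean minimizes the sum of squared deviations, so the second term of (3) is at most
$$|a|(N-1)\sum_{i\in S}(\pi_i-\bar\pi_{\mathcal N})^2=t\sum_{i\in S}r_i^2.$$
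By (B.1), (B.3) and $(n-1)/n\le(N-1)/N$, the third term of (3) is at most
$$\frac{T(\mathcal N,\mathcal N,S)}{N^2t^2}=\sum_{i\in S}\Big[\frac{c_ir_i^2}3+\frac2{3N}\sum_{j\in\mathcal N}c_jr_j(r_j-r_i)\Big],$$
where the equality is (B.2) with $A=\mathcal N$. Thus $W(S)\le F_S(\pi)\le\sum_Sx_i$. Both inequalities are equalities for $S=\mathcal N$, so $x$ is in the core.

Applying this result to the market $S\cup S'$ gives $W(S\cup S')\ge W(S)+W(S')$.

**Part 2.** Let $S$ have $n=N-1$ members. Give $\lfloor n/(1+\sqrt\kappa)\rfloor$ of them the coefficient $\underline c$ and the others $\overline c$. As $n\to\infty$, the arithmetic mean of these coefficients tends to $\underline c(\kappa-\sqrt\kappa+1)$, and their harmonic mean $H_n$ tends to $\underline c\sqrt\kappa$. The difference $\Delta_n$ of the two means satisfies
$$\Delta_n\to\underline c(\sqrt\kappa-1)^2>2\underline c .$$

For $i\in S$, put $\pi_i=1-H_n/c_i$. These numbers are uniformly bounded, and
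$$\bar\pi_S=0,\qquad\sum_Sc_i\pi_i=\sum_Sc_i\pi_i^2=n\Delta_n.$$
By Proposition 1, choose $(m_i)_{i\in S}$ so that $W(S)=F_S(\pi)$. Give the entrant $c_e=\underline c$ and $m_e=\pi_e=2$. Then $v_e(\pi_e)=0$ and $\bar\pi_{\mathcal N}=2/N$.

Compare $F_{\mathcal N}(\pi)$ with $F_S(\pi)$. Their first terms agree. Their second terms differ by $|a|\big[\sum_S\pi_i^2+4n^2/N\big]=O(n)$. For the third terms,
$$\sum_{\mathcal N}c_i(\pi_i-2/N)^2=n\Delta_n-4\Delta_n+4\underline c+O(1/n).$$
Consequently,
$$\begin{aligned}W(\mathcal N)-W(S)&\le a^2\big[n^2(n\Delta_n-4\Delta_n+4\underline c)-(n-1)^2n\Delta_n\big]+O(n)\\&=2a^2n^2(2\underline c-\Delta_n)+O(n),\end{aligned}$$
which is negative for large $n$. A core vector would satisfy $x_e\ge0$ and $\sum_Sx_i\ge W(S)>W(\mathcal N)$, which is impossible. ∎

## Appendix C: Proof of Proposition 3

For positive weights $g_i$, write $V(z)=\min_\mu\sum g_i(z_i-\mu)^2$, where the sum runs over the indices of $z$. The minimizing $\mu$ is the $g$-weighted mean.

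**Lemma 2.** Consider a market with price impact $t$ and NE $(q,\lambda)$, and put $g_i=1/(2c_i+t)$. For any $z_i$, let $y_i=u_i'(z_i)$ and $\delta_i=q_i-z_i$. Then $\delta_i=g_i(y_i-\lambda-tz_i)$, and for every $\nu$,
$$u_i(q_i)-u_i(z_i)-(\lambda+t\nu)\delta_i=\frac{g_i}2\big[(y_i-\lambda-t\nu)^2-t^2(z_i-\nu)^2\big]+\frac t2\delta_i^2 . \tag{C.1}$$
If $\sum z_i=0$ over the whole market, then
$$\sum\big[u_i(q_i)-u_i(z_i)\big]=\frac12\big[V(y)-t^2V(z)\big]+\frac t2\sum\delta_i^2 . \tag{C.2}$$

*Proof.* Condition (1) reads $y_i-2c_i\delta_i=\lambda+tz_i+t\delta_i$, which gives $\delta_i$. The left side of (C.1) equals $(y_i-\lambda-t\nu)\delta_i-\delta_i^2/(2g_i)+t\delta_i^2/2$. Substituting for $\delta_i$ in the first two terms proves (C.1).

For (C.2), let $\nu$ be the weighted mean of $z$. Since $\sum\delta_i=0$, the weighted mean of $y$ is $\lambda+t\nu$. Now sum (C.1). ∎

The next lemma is a pointwise form of the Kantorovich inequality.

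**Lemma 3.** For $g\in[1,\kappa]$ and all real $z,\mu$,
$$g\big[\Lambda(\kappa)(z-\mu)^2-z^2\big]+(\kappa+1)\mu z\ge0.$$

*Proof.* The expression is affine in $g$. At $g=1$ it equals $[(\kappa-1)z+(\kappa+1)\mu]^2/(4\kappa)$. At $g=\kappa$ it equals $[(\kappa-1)z-(\kappa+1)\mu]^2/4$. ∎

To prove the proposition, take $z=q^S$, so that $y_i=\lambda_S+t_Sz_i$ on $S$. Summing (C.1) over $S$ with $\nu=0$ gives
$$\sum_SU_i-W(S)=\frac12\sum_Sg_i(y_i-\lambda)^2-\frac{t^2}2\sum_Sg_iz_i^2+\frac t2\sum_S\delta_i^2. \tag{C.3}$$
The first sum on the right is at least $t_S^2V(z)$. Any two weights have ratio at most $\kappa$. Rescale them into $[1,\kappa]$ and sum Lemma 3, with $\mu$ the weighted mean of $z$. Since $\sum_Sz_i=0$, this yields $\sum_Sg_iz_i^2\le\Lambda(\kappa)V(z)$. Hence (C.3) is nonnegative when $\theta_S^2\Lambda(\kappa)\le1$, which is the stated condition.

For the converse, give half of $S$ the values $(c_i,z_i)=(\underline c,1)$ and the other half $(\overline c,-1)$. Set $m_i=(2c_i+t_S)z_i$, so that $q^S=z$ and $y=t_Sz$. The price $\lambda$ is a nonconstant affine function of any outsider's $m_i$. Choose the outsiders' data so that $\lambda$ is the weighted mean of $y$ over $S$.

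As $|a|\to\infty$, we have $\delta_i=O(|a|^{-1})$ on $S$. Thus (C.3) equals
$$\frac{t_S^2}2\Big[V(z)-\theta_S^2\sum_Sg_iz_i^2\Big]+O(|a|^{-3}).$$
If $g_1,g_2$ are the two weights, then
$$\frac{\sum_Sg_iz_i^2}{V(z)}=\frac{(g_1+g_2)^2}{4g_1g_2}\to\Lambda(\kappa).$$
The bracket therefore has a negative limit. ∎

## Appendix D: Proof of Proposition 4

We use the estimate $q(z-q)\le z^2/4$, familiar from congestion games [13]. Together with concavity and (1), it gives
$$U_i\ge u_i(z)-\lambda z-\frac t4z^2\qquad\text{for all }z. \tag{D.1}$$
Put $\theta=\theta_S$, $C=\sum_Sc_i(q_i^S)^2$ and $P=t_S\sum_S(q_i^S)^2$. Then $W(S)=C+P$ and $\sum_Sm_iq_i^S=2C+P$. We may assume $W(S)>0$. Apply (D.1) with
$$z=\alpha q_i^S,\qquad \alpha=\frac{2(2C+P)}{4C+\theta P}\ge1.$$
Summing over $S$ gives
$$\sum_SU_i\ge\alpha(2C+P)-\alpha^2\Big(C+\frac{\theta P}4\Big)=\frac{(2C+P)^2}{4C+\theta P}\ge\big(1-\varepsilon(\theta)\big)(C+P). \tag{D.2}$$
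For the last step, the numbers $4C+\theta P$ and $2(2-\theta)(C+P)$ sum to $(4-\theta)(2C+P)$. Apply the arithmetic–geometric mean inequality and use $1-\varepsilon(\theta)=8(2-\theta)/(4-\theta)^2$. Equality holds in this step when $2\theta C=(4-3\theta)P$.

Since all $U_i\ge0$, (6) follows. Summing (D.2) over disjoint groups gives the statement on mergers.

For tightness, fix $\theta\in(0,1)$ and let $n=|S|\to\infty$ with $\theta_S\to\theta$. Measure money in units that make $t_S=1$, so that $t\to\theta$. Put
$$\gamma=\frac{4-3\theta}{2\theta},\qquad\ell=\frac{\theta(2\gamma+1)}{4\gamma+\theta}.$$
Let $S$ contain one prosumer with $(c,m)=(1/n,0)$ and $n-1$ prosumers with $(c,m)=((n-1)\gamma,\,2\gamma+1)$. The explicit solution of (1) gives $\lambda_S\to1$ and $W(S)\to1+\gamma$.

Give every outsider $(c,m)=(1,\ell)$. In the weighted mean defining $\lambda$, the outsiders have total weight of order $n$, while the weight of $S$ stays bounded. Hence $\lambda=\ell+O(1/n)$, and the outsiders save $O(1/n)$ in total. Therefore
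$$W(\mathcal N)\to\frac{\ell^2}\theta+\frac{(2\gamma+1-\ell)^2}{4\gamma}=\frac{(2\gamma+1)^2}{4\gamma+\theta}=\big(1-\varepsilon(\theta)\big)(1+\gamma),$$
by the equality case above with $C=\gamma$ and $P=1$. ∎

## Appendix E: Proof of Proposition 5

Let $t$ and $t'$ be the price impacts before and after the partition, so that $R=(t/t')^2>Z^2$. Put $\zeta=1-1/Z$.

In the new market, the old dispatch corresponds to the purchases $z_{ij}=s_{ij}q_i$, which sum to zero. All resources of prosumer $i$ then have marginal disutility $\lambda+tq_i$. So this dispatch is internally optimal for each successor, and $y_{ij}=\lambda+tq_i$.

Let $c_{ij}$ be the effective coefficient of $(i,j)$, and put $g_{ij}=1/(2c_{ij}+t')$ and $\hat q_{ij}=q_i$. By (C.2) for the new market, the social cost falls by
$$\frac{t'^2}2\big[R\,V(\hat q)-V(z)\big]+\frac{t'}2\sum_{i,j}\delta_{ij}^2. \tag{E.1}$$

**Part 1.** We show that $V(z)\le R\,V(\hat q)$. All successors own $K/Z$ resources, so any two weights have ratio at most $\kappa$. Increase $\kappa$ until $\Lambda(\kappa)=\Lambda_{I,Z}$, and rescale the weights into $[1,\kappa]$.

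Let $\mu$ be the weighted mean of $\hat q$. If $\mu=0$, then $V(z)\le\sum g_{ij}z_{ij}^2\le V(\hat q)$ and we are done. Otherwise, divide $q$ and $z$ by $\mu$, so that $\mu=1$.

We have $V(z)\le\sum g_{ij}(z_{ij}-1/Z)^2$ and $\sum q_i=0$. It therefore suffices to prove, for each $i$,
$$\sum_jg_{ij}\big[R(q_i-1)^2-(s_{ij}q_i-1/Z)^2\big]+\zeta(\kappa+1)q_i\ge0. \tag{E.2}$$
The left side is concave in $(s_{ij})_j$, so it is enough to treat a vertex of the simplex. There, writing $q=q_i$, it equals $gX+hY+\zeta(\kappa+1)q$ for some $g,h\in[1,\kappa]$, where
$$X=R(q-1)^2-(q-1/Z)^2,\qquad Y=(Z-1)\big[R(q-1)^2-1/Z^2\big].$$

*Case $XY\ge0$.* Here $gX+hY=g'(X+Y)$ for some $g'\in[1,\kappa]$. Expanding shows that
$$X+Y=\zeta\big[\Lambda_{I,Z}(q-1)^2-q^2\big].$$
Thus (E.2) follows from Lemma 3 with $\mu=1$.

*Case $XY<0$.* With $w=q-1$,
$$X+\zeta q=(R-1)w^2-\zeta w+\frac\zeta Z,\qquad Y+\zeta q=(Z-1)\Big[Rw^2+\frac wZ+\frac\zeta Z\Big].$$
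Both quadratics are positive, because $R>Z^2$ and $1/2\le\zeta<1$ make their discriminants negative. Let $M=\min(X,Y)<0$. Then $\zeta q>-M>0$, and the left side of (E.2) is at least $\kappa(M+\zeta q)>0$.

**Part 2.** Give half of the prosumers only resources with coefficient $\underline c$, and let $q_i=1$ for them. Give the others only resources with coefficient $\overline c$, and let $q_i=-1$. Take $s_{i1}=1$ for all $i$.

To realize these values, set all obligations to zero and spread the output $-s_{ij}q_i$ evenly over the resources of $(i,j)$. Choose each linear coefficient so that the marginal disutility at this output is $\lambda+tq_i$. A large $\lambda$ makes these coefficients positive.

Let $g_1,g_2$ be the two weights, $E=I(g_1+g_2)/2$ and $\rho=(g_1-g_2)^2/(g_1+g_2)^2$. Then
$$V(\hat q)=ZE(1-\rho),\qquad V(z)=E(1-\rho/Z),$$
and hence
$$R\,V(\hat q)-V(z)=\zeta E\big[(1-\rho)\Lambda_{I,Z}-1\big].$$
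As $|a|\to\infty$, $E$ has a positive limit and $1-\rho\to1/\Lambda(\kappa)$. The last expression therefore has a negative limit.

By Lemma 2, $\delta_{ij}/g_{ij}$ is the deviation of $(t-t's_{ij})q_i$ from its weighted mean, so $\delta_{ij}=O(t')$. The last term of (E.1) is $O(t'^3)$. Thus (E.1) is negative for large $|a|$.

**Part 3.** If $W=0$, then $q=0$ and (E.1) is nonnegative. Otherwise, define $C,P,\alpha$ for the old market as in Appendix D, with $\theta=t'/t<1/Z$. Apply (D.1) in the new market to the purchases
$$\tilde z_{ij}=\big[s_{ij}+(\alpha-1)c_i/c_{ij}\big]q_i .$$
For fixed $i$, these have a common sign and sum to $\alpha q_i$, since $\sum_jc_i/c_{ij}=1$. Hence $\sum_j\tilde z_{ij}^2\le\alpha^2q_i^2$. They also equalize the marginal disutilities of the successors of $i$, whose total disutility is therefore $f_i(D_i-\alpha q_i)$.

Summing (D.1), the new social cost is at most $\sum_if_i(D_i-\alpha q_i)+\theta\alpha^2P/4$. By the computation in (D.2), this is at most $\sum_if_i(D_i)-(1-\varepsilon(\theta))W$. The increase is thus at most $\varepsilon(1/Z)W=W/(4Z-1)^2$.

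**The uniform threshold.** As $I\to\infty$, $\Lambda_{I,Z}$ decreases to $1+Z+Z^2+Z^3$. Its infimum over $I,Z\ge2$ is $15$, and this is approached along even $I$ with $Z=2$. For $\kappa\ge1$, the condition $\Lambda(\kappa)\le15$ is equivalent to $\kappa\le29+2\sqrt{210}$. ∎

## Appendix F: Proof of Proposition 6

Since $u_i(0)=0$ and $u_i''\le-2\underline c$, the relation $u_i'(q_i)=\lambda+tq_i$ implies
$$u_i(q_i)-\lambda q_i\ge\underline c\,q_i^2. \tag{F.1}$$
So savings are nonnegative, and we may assume $n=|S|\ge2$.

We introduce the entrant gradually. For $\sigma\in[0,1]$, put $w_i=1$ on $S$, $w_e=\sigma$, and $t=1/((n+\sigma-1)|a|)$. The system
$$u_i'(q_i)=\lambda+tq_i\quad(i\in S\cup\{e\}),\qquad\sum w_iq_i=0$$
has a unique solution by strong concavity. It is $C^1$ in $\sigma$ by the implicit function theorem. The function $G(\sigma)=\sum w_iu_i(q_i)$ satisfies $G(0)=W(S)$ and $G(1)=W(S\cup\{e\})$.

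Put $g_i=1/(t-u_i''(q_i))$. Let $\mu$ be the mean of $q$ with weights $w_ig_i$, and let $V=\sum w_ig_i(q_i-\mu)^2$. Differentiation in $\sigma$ gives
$$\dot q_i=-g_i(\dot\lambda+\dot tq_i),\qquad\sum w_i\dot q_i=-q_e,\qquad\dot t=-\frac t{n+\sigma-1}.$$
It follows that
$$\dot G=u_e(q_e)+\sum w_i(\lambda+tq_i)\dot q_i=u_e(q_e)-\lambda q_e-t\mu q_e+\frac{t^2V}{n+\sigma-1}.$$

Apply Lemma 1 with $k_i=1/g_i\in[2\underline c+t,\,2\overline c+t]$ and $z_i=g_i(q_i-\mu)$. Here $\sum w_ik_iz_i=-(n+\sigma)\mu$, and
$$\big(\sqrt{2\overline c+t}-\sqrt{2\underline c+t}\big)^2\le2\underline c(\sqrt\kappa-1)^2\le4\underline c .$$
Hence $(n+\sigma)\mu^2\le4\underline cV$. Together with (F.1), this gives
$$\dot G\ge\underline c\,q_e^2-t\mu q_e+\frac{t^2\mu^2}{4\underline c}=\underline c\Big(q_e-\frac{t\mu}{2\underline c}\Big)^2\ge0.$$
Therefore $G(1)\ge G(0)$. ∎
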